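\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\NN}{\mathcal N}
\newcommand{\BB}{\mathcal B}
\newcommand{\GG}{\mathcal G}
\newcommand{\Err}{\mathcal E}
\newcommand{\Eb}{\mathcal E^{\rm bias}}
\newcommand{\Eg}{\mathcal E^{\rm gen}}
\newcommand{\Eo}{\mathcal E^{\rm opt}}
\newcommand{\pd}{p_{\rm data}}
\newcommand{\hC}{\hat C}
\newcommand{\hmu}{\hat\mu}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}

\title{Score Matching and Diffusion in Every Dimension:\\
A Sharp End-to-End Error Formula for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
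\maketitle

\begin{abstract}
A score-based sampler makes four errors: it sees finitely many data, its score is trained by noisy gradient steps, its dynamics are discretized, and it stops at a positive noise level. For Gaussian data and affine scores, Hurault, Terris, Moreau and Peyr\'e expanded the resulting Wasserstein error in fixed dimension. They replaced the dataset by a Gaussian surrogate and treated the errors at different noise levels as independent. We remove these three restrictions. For SGD run on one finite dataset shared by all noise levels, we prove an explicit non-asymptotic formula for the error of Langevin and diffusion samplers, with the exact leading constant. It requires no relation between the dimension $d$ and the sample size $N$, and no bound on the condition number. For the reverse SDE on a geometric grid, the ratio of the true error to the formula tends to one uniformly over all dimensions and spectra. The finite-sample term is the same for all these samplers and does not vanish with the sampling stepsize. It is a kernel sum over the spectrum when $d\ll N$, but not in general: for eigenvalues $i^{-\zeta}$ with $1<\zeta<2$ and $d\ge N$, it gives the rate $N^{1-\zeta}$ instead of $N^{-1}$.
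\end{abstract}

\section{Introduction}

Score-based generative models first fit the scores of noisy versions of the data, and then insert them in a discretized stochastic dynamics. To compare the errors made in the two stages, one needs their actual sizes rather than upper bounds. Hurault, Terris, Moreau and Peyr\'e~\cite{HTMP} computed these sizes for Gaussian data and affine scores. Their main results (Corollaries 1 and 2 there) expand the squared Wasserstein error in the learning rate $\tau$, the inverse sample size $1/N$ and the sampling stepsize $\gamma$, with coefficients that are kernel sums over the covariance eigenvalues.

That expansion holds for a fixed covariance, with unquantified remainders. It does not apply when the empirical covariance is singular, or when the spectrum has a long tail. It also rests on two idealizations: SGD draws from a Gaussian fitted to the data, and score errors at different noise levels are independent, which fails when the levels share a training set. We prove an end-to-end formula without these restrictions. There are three contributions.

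\noindent\textit{SGD on the Actual Dataset:}
Theorem~\ref{thm:sgd} gives the stationary covariance of multi-pass SGD for denoising score matching, with an explicit error and an operator norm bound. It allows $d>N$.

\noindent\textit{The Generalization Error for Every Spectrum:}
Theorem~\ref{thm:gen} evaluates the joint effect of finite data, discretization and final noise. Its relative error does not depend on the dimension or on the spectrum.

\noindent\textit{The Full Pipeline:}
Theorems~\ref{thm:lang} and~\ref{thm:diff}, the main results, show that the error is the sum of three explicit terms. The terms add because of a Pythagorean property of the Bures metric (Proposition~\ref{prop:pyth}), which holds even when the empirical covariance is far from the true one. Corollary~\ref{cor:geo} gives a closed form with purely relative error.

\paragraph{Related Work}

\noindent\textit{Sampling Errors for Gaussian Data.}
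Besides~\cite{HTMP}, exact solutions are studied in~\cite{PG}, and the discretization error is expanded in~\cite{HMP}. Perbost, Bach and Marion~\cite{PBM} prove sharp non-asymptotic rates for Langevin and diffusion with the exact score, and separately study full-batch training. The telescoping scheme of Corollary~\ref{cor:geo}, and its discretization constant, appear in their work.

\noindent\textit{Finite Training Sets.}
Linear diffusion models in high dimension are analyzed in~\cite{MG,WZP}, and lazily trained models in~\cite{LV}. In particular, \cite{WZP} derives deterministic equivalents for the sampling map from integral representations of the square root. The Wasserstein distance involving sample covariances is studied in~\cite{TC} for $d$ proportional to $N$, and tight rates for its plug-in estimator are given in~\cite{CLTZ}. To our knowledge, none of these works gives the sampling error with its exact constant uniformly in the spectrum, or jointly with SGD noise. Our aim of a dimension-free multiplicative error follows~\cite{CM} on ridge regression. The variational part of our formula is the classical log-determinant equivalent~\cite{HLN}, and bounding log-determinants through principal minors is an idea from information theory~\cite{ONBP}. The uniform relative estimate of Lemma~\ref{lem:logdet} is what we add to these.

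\noindent\textit{Constant Stepsize SGD.}
The Markov chain viewpoint and the splitting into additive and multiplicative noise come from~\cite{BM,DDB}. Upper bounds for SGD on nonlinear scores are proved in~\cite{SSL}. Our recursive use of Schatten norm martingale inequalities is modeled on~\cite{HNTW}.

\section{Background}\label{sec:back}

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide \emph{absolute} constants, and ``small'' means below an absolute constant. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|X\|_{L^p}=(\EE\|X\|^p)^{1/p}$, and $C+u$ for $C+uI$. Recall~\cite{BJL} that
\[
W_2^2(\NN(m,A),\NN(m',A'))=|m-m'|^2+\BB^2(A,A'),\qquad
\BB(A,A')=\min_{O\text{ orthogonal}}\|X-X'O\|_F,
\]
for any square matrices with $XX^\top=A$ and $X'X'^\top=A'$.

\begin{ass}
The data $x_1,\dots,x_N$, $N\ge2$, are i.i.d.\ with law $\pd=\NN(\mu,C)$ on $\RR^d$. The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_d>0$.
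\end{ass}

This assumption holds throughout. Let $\hmu$ be the sample mean and $\hC=\frac1N\sum_a(x_a-\hmu)(x_a-\hmu)^\top$, with decreasing eigenvalues $\hat\lambda_i$ and eigenvectors $e_i$. Put $n=N-1$ and $\Lambda=\lambda_1+\Tr C/N$.

\paragraph{Denoising score matching and SGD}
At noise variance $u$, the score model is $v(y)=\Theta(y,\nu)$, where $\Theta\in\RR^{d\times(d+1)}$ and $\nu>0$ is a constant input feature. SGD iterates
\begin{equation}\label{eq:sgd}
\Theta\leftarrow\Theta-\tau\big(\Theta z+w/\sqrt u\big)z^\top,\qquad z=(x+\sqrt u\,w,\ \nu),
\end{equation}
where at each step $x$ is uniform on $\{x_1,\dots,x_N\}$ and $w\sim\NN(0,I)$. A \emph{trained score} is a draw from the stationary law of~\eqref{eq:sgd}. With $K$ noise levels, we make $K$ separate runs, with parameters $(u_k,\nu_k,\tau_k)$, \emph{on the same dataset}. The size of the learning rates is measured by
\[
\eta=L^6\,d\,\max_k\tau_kV_k,\qquad V_k=\nu_k^2+|\mu|^2+\Lambda+u_k,\qquad L=8+\log(dNK).
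\]
Up to logarithms, $\eta$ bounds the usual stability parameter $\tau\,\EE|z|^2$.

\paragraph{Langevin sampling}
There is one level, with $u=\sigma^2$ and $\nu=1$. The output $q$ is the invariant law of
$y_{k+1}=y_k+\gamma v(y_k)+\sqrt{2\gamma}\,w_k$, where the $w_k$ are independent standard Gaussians.

\paragraph{Diffusion model sampling}
Let $u_0>\dots>u_K=\sigma^2>0$ and $h_k=u_k-u_{k+1}$. The output $q$ is the law of $y_K$, where
\begin{equation}\label{eq:scheme}
y_{k+1}=a_ky_k+b_kv_k(y_k)+\sqrt{c_k}\,w_k,\qquad b_k,c_k\ge0 .
\end{equation}
As in~\cite{HTMP}, $y_0\sim\NN(\mu,C+u_0)$. The coarseness of the scheme is measured by
\begin{equation}\label{eq:rho}
\rho=\sum_{k<K}\rho_k,\qquad
\rho_k=\frac{b_k^2}{u_k^2}+|a_k-1|+\frac{|2b_k-c_k-h_k|}{u_k},\qquad
\bar\rho=\sum_{k<K}|a_k-1| .
\end{equation}
This covers the Euler schemes of~\cite{HTMP}, with schedules $\beta,\xi$ and stochasticity $\alpha$. Indeed, dividing their $k$-th iterate by its scaling factor $s_k$ gives
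\[
a_k=\frac{(1+\gamma\beta)s_k}{s_{k+1}},\quad b_k=\frac{\gamma(1+\alpha)\xi}{s_ks_{k+1}},\quad
c_k=\frac{2\alpha\gamma\xi}{s_{k+1}^2},\quad\tau_k=\tau s_k^2,\quad\nu_k=\frac1{s_k}.
\]
For fixed smooth schedules and a fixed stopping time, $\rho$ is of order $\gamma$. Variance exploding schemes have $\bar\rho=0$.

\paragraph{Goal of the paper.}
We seek a deterministic expression for the mean of $W_2^2(\pd,q)$ over data and training, whose accuracy is controlled by dimensionless parameters such as $1/N$, $\rho$ and $\eta$.

\section{The Error in Denoising Score Matching}

For fixed $\tau$, SGD is unstable on datasets with very large points. We therefore condition on an event $\GG$, defined in Appendix~\ref{app:sgd}, that depends only on the dataset and satisfies
\begin{equation}\label{eq:good}
\PP(\GG^c)\lesssim N^{-4},\qquad\text{and on }\GG:\quad\|\hC\|\le5\Lambda,\quad|\hmu-\mu|^2\le2\Lambda .
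\end{equation}
Write a trained score as $v(y)=-(\hC+u)^{-1}(y-\hmu)+\Delta(y,\nu)$. The first term minimizes the empirical loss, and the matrix $\Delta$ is the optimization error. Let $R=\hC(\hC+u)^{-1}/u$, with eigenvalues $R_i$.

\begin{thm}[Stationary error of SGD, proof in Appendix~\ref{app:sgd}]\label{thm:sgd}
Let $\eta$ be small. For each dataset in $\GG$ and each level, \eqref{eq:sgd} converges to a unique stationary law. Under this law, $\EE\Delta=0$ and $\Delta=R^{1/2}\tilde\Delta$ with
\begin{equation}\label{eq:op}
\|\tilde\Delta\|_{L^L}\lesssim L^2\sqrt{\tau d}.
\end{equation}
Moreover, for unit vectors $a,b\in\RR^{d+1}$ that depend only on $(\hmu,\hC)$,
\begin{equation}\label{eq:cov}
\EE\big[\langle e_i,\Delta a\rangle\langle e_j,\Delta b\rangle\mid\hmu,\hC,\GG\big]
=\frac\tau2\sqrt{R_iR_j}\,\Big(\one_{i=j}\langle a,b\rangle+O(\sqrt\eta+1/N)\Big).
\end{equation}
\end{thm}

The leading term of~\eqref{eq:cov} is what a Gaussian surrogate predicts. The surrogate is thus accurate for these moments even when $d\gg N$, where the empirical measure is far from Gaussian.

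\section{Langevin and diffusion sampling errors}

We first state two results that serve both samplers.

\paragraph{Generalization error}
Suppose that $\Delta=0$, and that diffusion is started from $\NN(\hmu,\hC+u_0)$. Both samplers then output a law of the form $\bar q=\NN(\hmu+g(\hC)\hmu,\ f(\hC))$. We will check that, for $\lambda\ge0$ and parameters $\bar\rho\le\rho$,
\begin{equation}\label{eq:adm}
f(\lambda)=(\lambda+\sigma^2)(1+O(\rho)),\qquad f'(\lambda)=1+O(\rho),\qquad
|g(\lambda)|+(\lambda+\sigma^2)|g'(\lambda)|\lesssim\bar\rho .
\end{equation}
With the exact score, the sampler's error is due to discretization and final noise only, and equals
\[
\Eb=\sum_i\big(\sqrt{f(\lambda_i)}-\sqrt{\lambda_i}\big)^2+|g(C)\mu|^2 .
\]
For $p\in(0,1)^d$, set
\[
\Psi_p(\theta)=n\big(\theta+\log(1-\theta)\big)-\sum_i\log(1-\theta p_i),\qquad
\Gamma(p)=\max_{0\le\theta<1}\Psi_p(\theta)+\frac1{2n}\sum_ip_i^2,
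\]
and define
\begin{equation}\label{eq:gen}
\Eg=\frac{\Tr C}N+\frac2\pi\int_0^\infty\Gamma(p(t))\,dt,\qquad
p_i(t)=\frac{\lambda_i^2}{t^2+\lambda_i(\lambda_i+\sigma^2)} .
\end{equation}

\begin{thm}[Error without optimization noise, proof in Appendix~\ref{app:gen}]\label{thm:gen}
Assume~\eqref{eq:adm}, and let $\omega_0=(\log N/N)^{1/3}+\rho+\bar\rho|\mu|/\sigma$ be small. Then
\[
\EE\,W_2^2(\pd,\bar q)=(1+O(\omega_0))\,(\Eb+\Eg),
\]
and the same holds conditionally on $\GG$. Moreover,
\begin{equation}\label{eq:order}
\Eb+\Eg\asymp\Eb+\sum_i\lambda_i\min(1,i/N).
\end{equation}
\end{thm}

When $d\le n/2$, inserting the expansion~\eqref{eq:small} in~\eqref{eq:gen} and integrating gives a kernel sum:
\[
\Eg=\frac{1+O(d/N)}N\Big(\Tr C+\sum_{i,j}\frac{(1+\one_{i=j})\lambda_i^2\lambda_j^2}{2t_it_j(t_i+t_j)}\Big),
\qquad t_i=\sqrt{\lambda_i(\lambda_i+\sigma^2)} .
\]
For larger $d$, even the rate can change. If $\lambda_i=i^{-\zeta}$ with fixed $\zeta$ and $d\ge N$, the sum in~\eqref{eq:order} has order $N^{1-\zeta}$ for $1<\zeta<2$, order $(\log N)/N$ for $\zeta=2$, and order $1/N$ for $\zeta>2$.

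\paragraph{Optimization error}
SGD noise perturbs the covariance $M=f(\hC)$. For symmetric $E$, put $|E|_M^2=\sum_{i,j}E_{ij}^2/(2M_{ii}+2M_{jj})$, with entries taken in an eigenbasis of $M$.

\begin{prop}[Pythagorean property, proof in Appendix~\ref{app:pyth}]\label{prop:pyth}
Fix $M\succ0$ and a small $\varepsilon$. Let $E_1,E_2$ be random symmetric matrices such that $M+E_1+E_2\succeq0$, $\EE E_1=0$, and $\|M^{-1/2}E_jM^{-1/2}\|_{L^4}\lesssim\varepsilon^j$ for $j=1,2$. Then for every $C\succeq0$,
\[
\big(\EE\,\BB^2(C,M+E_1+E_2)\big)^{1/2}
=(1+O(\varepsilon))\big(\BB^2(C,M)+\EE|E_1|_M^2\big)^{1/2}+O\big(\varepsilon^2\sqrt{\Tr M}\big).
\]
\end{prop}

The matrices $C$ and $M$ need not commute, be close, or be well conditioned.

\subsection{Langevin sampling error}

Here $f(\lambda)=(\lambda+\sigma^2)^2/(\lambda+\sigma^2-\gamma/2)$, $g=0$, $\rho=\gamma/\sigma^2$ and $\bar\rho=0$. With $\lambda_i^\sigma=\lambda_i+\sigma^2$, define
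\[
\Eo=\frac\tau{2\sigma^2}\sum_i\lambda_i\lambda_i^\sigma
\Big(1+|\mu|^2+\sum_j\frac{(1+\one_{i=j})(\lambda_j^\sigma)^4}{(\lambda_i^\sigma+\lambda_j^\sigma)^3}\Big).
\]
A trained score can make the chain diverge, so we restrict to the event $\mathcal S=\{100(\Lambda+\sigma^2)\|\Delta\|\le1\}$.

\begin{thm}[Langevin with a trained score, proof in Appendix~\ref{app:lang}]\label{thm:lang}
Let $\varepsilon^2=\eta(1+\Lambda/\sigma^2)$, and let $\omega=\omega_0+\varepsilon$ be small. Then $\PP(\mathcal S^c\mid\GG)\lesssim\varepsilon^8$, the invariant law $q$ exists on $\GG\cap\mathcal S$, and
\[
\EE\big[W_2^2(\pd,q)\one_{\mathcal S}\mid\GG\big]^{1/2}
=(1+O(\omega))\big(\Eb+\Eg+\Eo\big)^{1/2}+O\big(\varepsilon^2\sqrt{\Tr C}\big).
\]
\end{thm}

In fixed dimension this has the form of~\cite[Corollary 1]{HTMP}, but the coefficients differ in three ways. We keep the $O(1/N)$ bias of $(\hC+\sigma^2)^{-1}$, which is dropped there. The term $|\mu|^2$ appears because~\eqref{eq:sgd} does not center its inputs. Finally, the weights $G_{ij}$ in ``Term B'' of that proof are treated as symmetric although they are not, which affects the off-diagonal kernel.

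\subsection{Diffusion model sampling error}

Let $D_k(\lambda)=a_k-b_k/(\lambda+u_k)$ and $F_k=\prod_{l=k}^{K-1}D_l$. Here $f=f_K$ and $g=g_K$, where
\[
f_0=\lambda+u_0,\quad f_{k+1}=D_k^2f_k+c_k,\qquad g_0=0,\quad g_{k+1}=D_kg_k+a_k-1 .
\]
Define
\[
P_k(\lambda)=b_k\sqrt{\frac{\tau_k\lambda}{2u_k(\lambda+u_k)}}\,F_{k+1}(\lambda),\qquad
Q_k(\lambda)=(\lambda+u_k)F_k(\lambda),
\]
\[
\Eo=\sum_{k<K}\sum_iP_k(\lambda_i)^2
\Big(\nu_k^2+|\mu|^2+\sum_j\frac{(1+\one_{i=j})\,Q_k(\lambda_j)^2}{\lambda_i+\lambda_j+2\sigma^2}\Big).
\]

\begin{thm}[Diffusion with trained scores, proof in Appendix~\ref{app:diff}]\label{thm:diff}
Let $\rho,\bar\rho$ be as in~\eqref{eq:rho}, and let $\omega=\omega_0+\sqrt\eta+\sqrt{(\Lambda+\sigma^2)/u_0}$ be small. Then
\[
\EE\big[W_2^2(\pd,q)\mid\GG\big]^{1/2}
=(1+O(\omega))\big(\Eb+\Eg+\Eo\big)^{1/2}+O\big(\rho\eta\sqrt{\Tr C}\big).
\]
\end{thm}

In both theorems the additive remainder is linear in the learning rate, whereas $\sqrt{\Eo}$ scales as its square root.

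In~\cite[Corollary 2]{HTMP}, the $1/N$ term carries a factor $\gamma$, because errors assumed independent across levels average out. With a shared dataset only the SGD noise averages out. The term $\Eg\ge\Tr C/N$ does not depend on the grid or on the stochasticity, and it is the same as for Langevin.

\begin{cor}[Reverse SDE on a geometric grid, proof in Appendix~\ref{app:diff}]\label{cor:geo}
Take $u_{k+1}=(1-\gamma)u_k$, $a_k=\nu_k=1$, $b_k=c_k=h_k$ and $\tau_k=\tau$. Suppose that
\[
\omega'=\Big(\frac{\log N}N\Big)^{1/3}+\sqrt\eta+(\gamma+\eta)\log\frac{u_0}{\sigma^2}+\sqrt{\frac{\Lambda+\sigma^2}{u_0}}
\]
is small. Then $\EE[W_2^2(\pd,q)\mid\GG]$ equals $1+O(\omega')$ times
\[
\sum_i\Big(\sqrt{(1+\tfrac\gamma2)\lambda_i+\sigma^2}-\sqrt{\lambda_i}\Big)^2+\Eg
+\frac{\gamma\tau}4\sum_i\lambda_i\Big(1+|\mu|^2+\sum_j\frac{(1+\one_{i=j})(\lambda_j+\sigma^2)^2}{\lambda_i+\lambda_j+2\sigma^2}\Big).
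\]
\end{cor}

By~\eqref{eq:order}, the smallest error over all tunings allowed in the corollary is of order $\sum_i\lambda_i\min(1,i/N)$.

\section*{Conclusion}

For Gaussian data and affine scores, the end-to-end error is a sum of three explicit spectral terms in every dimension. Our hypotheses have two costs that a fixed-dimensional expansion does not display: the learning rate must absorb a polylogarithmic factor, and the initial noise level must dominate $\Lambda+\sigma^2$. We have not optimized the exponents in $\omega$ or the power of $L$. Nonlinear scores, non-Gaussian data and parameters shared across noise levels are not covered.

\appendix

\section{Denoising score matching error}\label{app:sgd}

We use the noncommutative Burkholder--Rosenthal inequality of Junge and Xu, with the constant given in~\cite{Ran}. Let $\|X\|_{S_p}=(\EE\Tr(X^\top X)^{p/2})^{1/p}$ with $p\ge2$. Let $Y_t$ be matrix martingale differences, and let $\EE_t$ denote expectation given the past of step $t$. Then
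\begin{align}
\Big\|\sum Y_t\Big\|_{S_p}&\lesssim p\Big(\big\|(\textstyle\sum\EE_tY_tY_t^\top)^{1/2}\big\|_{S_p}
+\big\|(\sum\EE_tY_t^\top Y_t)^{1/2}\big\|_{S_p}+(\sum\|Y_t\|_{S_p}^p)^{1/p}\Big)\label{eq:BR}\\
&\lesssim p\,\big(\textstyle\sum\|Y_t\|_{S_p}^2\big)^{1/2}.\label{eq:BR2}
\end{align}
The second line follows from the triangle inequality in $S_{p/2}$. We take $p=L$, so that $\|X\|_{S_L}\asymp\|X\|_{L^L}$ for matrices of rank at most $d+1$.

\subsection{The event $\GG$}

Fix a level. With expectations over one SGD draw $(x,w)$, put
\[
H=\EE zz^\top\succ0,\qquad r=(\hC+u)^{-1}\big(x-\hmu-\hC w/\sqrt u\big).
\]
Then $\EE rz^\top=0$, $\EE rr^\top=R$, and~\eqref{eq:sgd} reads $\Delta\leftarrow\Delta(I-\tau zz^\top)+\tau rz^\top$. Write $r=R^{1/2}\tilde r$ with $\tilde r$ in the range of $\hC$, and $z=H^{1/2}\tilde z$. The vector $\kappa=(\tilde r,\tilde z)$ satisfies $\EE\kappa\kappa^\top\preceq I$. Take its coordinates in eigenbases of $\hC$ and $H$, chosen as functions of $(\hmu,\hC)$.

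Let $\GG_1$ be the event that the two bounds on $\hC$ and $\hmu$ in~\eqref{eq:good} hold. Let $\GG_2$ be the event that $|\EE[\kappa_j\mid x=x_a]|\le1+4\sqrt L$ for all $j$, all $a$ and all levels. Set $\GG=\GG_1\cap\GG_2$.

We have $\hC=C^{1/2}GG^\top C^{1/2}/N$ and $x_a-\hmu=C^{1/2}Gq_a$, where $G$ is a $d\times n$ standard Gaussian matrix independent of $\hmu$, and the $q_a$ are fixed vectors with $|q_a|^2=n/N$. Chevet's bound $\EE\|C^{1/2}G\|\le\sqrt{\Tr C}+\sqrt{n\lambda_1}$ and Gaussian concentration, applied to this norm and to $|\hmu-\mu|$, give $\PP(\GG_1^c)\le2e^{-N/2}$. By right rotation invariance of $G$, conditionally on $(\hmu,\hC)$,
\begin{equation}\label{eq:sphere}
x_a-\hmu\overset{\rm law}=Y\vartheta,\qquad YY^\top=\hC,\qquad\vartheta\text{ uniform on }\sqrt n\,\mathbb S^{n-1}.
\end{equation}
Each $\EE[\kappa_j\mid x]$ has the form $\beta+\langle y,x-\hmu\rangle$, where $\beta,y$ depend only on $(\hmu,\hC)$ and $\beta^2+y^\top\hC y\le1$. Since $\vartheta$ is $1$-subgaussian, a union bound gives $\PP(\GG_2^c\mid\hmu,\hC)\le2(2d+1)NKe^{-8L}\le N^{-4}$. This proves~\eqref{eq:good}.

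\subsection{Proof of Theorem~\ref{thm:sgd}}

Fix a dataset in $\GG$. Then $\|H\|\lesssim V$, so $\tau\Tr H\le\tau(d+1)\|H\|\lesssim\eta/L^6$. Given $x$, the vector $\kappa$ is Gaussian, and any Gaussian variable satisfies $\EE Z^4\le3(\EE Z^2)^2$. Using $\GG_2$ and the Cauchy--Schwarz inequality conditionally on $x$, we get
\begin{equation}\label{eq:mom}
\EE[\kappa_j^2\,\kappa\kappa^\top]\preceq O(L)I,\qquad\|\kappa_j\|_{L^{2L}}\lesssim\sqrt L,\qquad
\EE[|z|^2zz^\top]\preceq O(L\Tr H)H .
\end{equation}
Hence $\EE(I-\tau zz^\top)^2\preceq I-\tau H$. The chain is a strict contraction in $W_2$, so it converges to a unique stationary law. It suffices to prove bounds uniform in time for the chain started at $\Delta_0=0$.

For that chain, $\Delta_t=R^{1/2}\tilde\Delta_t$ and
\begin{equation}\label{eq:duh}
\tilde\Delta_T=\sum_{t<T}\tau\big(\tilde r_tz_t^\top-\tilde\Delta_t(z_tz_t^\top-H)\big)(I-\tau H)^{T-1-t}=\sum_{t<T}Y_t .
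\end{equation}
The $Y_t$ are martingale differences, so the mean is zero.

\paragraph{Operator norm.}
Write $Y_t=J_t(\kappa_t\tilde z_t^\top-\EE\kappa\tilde z^\top)B_t$, where
\[
J_t=[\,I,\ -\tilde\Delta_tH^{1/2}\,],\qquad B_t=\tau H^{1/2}(I-\tau H)^{T-1-t}.
\]
The $B_t$ are diagonal, $\sum_tB_t^2\preceq\tau I$, and $\Tr B_t^2\le\tau^2\Tr H\le\tau$. Let $J=\max_{t<T}\|J_t\|_{L^L}$. By~\eqref{eq:mom},
\[
\EE_tY_tY_t^\top\preceq O(L)\|J_t\|^2\Tr(B_t^2)I,\qquad
\EE_tY_t^\top Y_t\preceq O(Ld)\|J_t\|^2B_t^2,\qquad
\|Y_t\|_{L^L}^2\lesssim J^2L^2d\Tr B_t^2 .
\]
Minkowski's inequality, applied to each diagonal entry, bounds the first two norms in~\eqref{eq:BR} by $O(J\sqrt{L\tau d})$. The third is $O(JL\sqrt{\tau d})$, because $\sum_t(\Tr B_t^2)^{L/2}\le(d+1)\tau^{L/2}$. Therefore
\[
\|\tilde\Delta_T\|_{L^L}^2\lesssim L^4\tau d\,\Big(1+\|H\|\max_{t<T}\|\tilde\Delta_t\|_{L^L}^2\Big).
\]
As $L^4\tau d\|H\|$ is small, induction on $T$ proves~\eqref{eq:op}.

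\paragraph{Covariance.}
Let $\beta<\infty$ be the supremum of $\EE\langle e_i,\tilde\Delta_ta\rangle^2$ over $t$, $i$ and unit vectors $a$. Split~\eqref{eq:duh} into its additive part, containing $\tilde r_tz_t^\top$, and its multiplicative part. By orthogonality of increments and~\eqref{eq:mom}, the second moment of an entry $\langle e_i,\cdot\,a\rangle$ is $O(L\tau)$ for the first part and $O(L\tau\beta\Tr H)$ for the second. Hence $\beta\lesssim L\tau$, and the multiplicative part has second moment $O(\tau\eta)$. By Cauchy--Schwarz, it remains to prove~\eqref{eq:cov} for the additive part. We may assume $R_i,R_j>0$.

Put $a_s=(I-\tau H)^sa$ and $b_s=(I-\tau H)^sb$. The limiting covariance of the additive part is
\[
\tau^2\sum_{s\ge0}\EE\big[\tilde r_i\tilde r_j\langle z,a_s\rangle\langle z,b_s\rangle\big].
\]
Average over the dataset given $(\hmu,\hC)$, using~\eqref{eq:sphere}. If $\vartheta$ were standard Gaussian, $\tilde r$ and $z$ would be independent, and the $s$-th expectation would be $\one_{i=j}a_s^\top Hb_s$. The moments of $\vartheta$ of order at most three are the Gaussian ones, and those of order four are $n/(n+2)$ times the Gaussian ones. The error is thus $O(1/N)(a_s^\top Ha_s\;b_s^\top Hb_s)^{1/2}$. Conditioning on $\GG_2$ adds an error of at most this order. This follows from Cauchy--Schwarz, since each of the four factors has comparable $L^8$ and $L^2$ norms. Finally, $\tau^2\sum_sH(I-\tau H)^{2s}=\tau(2-\tau H)^{-1}=\frac\tau2(I+O(\eta))$. Summing over $s$ proves~\eqref{eq:cov}.\qed

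\section{Generalization error}\label{app:gen}

\subsection{A log-determinant estimate}

Let $p\in(0,1)^d$, $m=\sum_ip_i$ and $\Gamma_0=\max\Psi_p$. Since $\Psi_p'(0)=m>0$ and $\Psi_p(\theta)\to-\infty$ as $\theta\to1$, any maximizer satisfies
\begin{equation}\label{eq:crit}
n\theta=\sum_i\frac{(1-\theta)p_i}{1-\theta p_i}\le m .
\end{equation}
We have $\Psi_p(\theta)\ge m\theta-n\theta^2$ on $[0,1/2]$, and $\Psi_p(\theta)=m\theta-n\theta^2/2+O(m^3/n^2)$ for $\theta\le m/n\le1/2$. Hence
\begin{gather}
\Gamma_0\ge\tfrac14\min(m^2/n,\ m),\label{eq:low}\\
\Gamma(p)=\frac{m^2+\sum_ip_i^2}{2n}+O(m^3/n^2)\qquad\text{if }m\le n/2.\label{eq:small}
\end{gather}
The derivative of $\Psi_p(\theta)$ in the log-odds $\log\frac{p_i}{1-p_i}$ is $\theta p_i(1-p_i)/(1-\theta p_i)\in[0,\theta p_i]$. At a maximizer these derivatives sum to at most $\theta m\le4\Gamma_0$, by~\eqref{eq:crit} and~\eqref{eq:low}. Those of $\sum p_i^2$ sum to at most $2\sum p_i^2$. The envelope theorem then gives:
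\begin{equation}\label{eq:stab}
\text{multiplying each of the odds by }1+O(\rho)\text{ multiplies }\Gamma\text{ by }1+O(\rho).
\end{equation}

\begin{lem}\label{lem:logdet}
Let $\delta=(\log n/n)^{1/3}$ with $n$ large. Put $W=GG^\top/n$, $\Pi=\operatorname{Diag}(p)$ and $Z=\Pi^{1/2}(W-I)\Pi^{1/2}$. Then, for all $d$ and $p$,
\[
\mathcal J(p):=-\EE\log\det(I+Z)=(1+O(\delta))\,\Gamma(p).
\]
\end{lem}

\begin{proof}
Let $\pi(S)=\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i)$. Expansion in principal minors gives
\begin{equation}\label{eq:minor}
\det(I+Z)=\sum_{|S|\le n}\pi(S)\det W_{SS},
\end{equation}
and $\det W_{SS}$ is distributed as a product of independent variables $\chi^2_{n-j}/n$, $0\le j<|S|$.

\emph{Case $m\ge n\delta$.} Let $\alpha_k=n!/((n-k)!\,n^k)$ and $A=\sum_{|S|\le n}\pi(S)\alpha_{|S|}$. We have $\EE\det W_{SS}=\alpha_{|S|}$. Since $\EE\log\chi_k^2\ge\log k-2/k$, we also have $\EE\log\det W_{SS}\ge\log\alpha_{|S|}-O(\log n)$. Apply Jensen's inequality to~\eqref{eq:minor} twice, once for the concave logarithm and once for the convex log-sum-exp function. This gives $\mathcal J=-\log A+O(\log n)$.

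Let $\theta$ be a maximizer. Let $T$ be the sum of independent Bernoulli variables with parameters $(1-\theta)p_i/(1-\theta p_i)$ and an independent Poisson variable of mean $n(1-\theta)$. Writing out $\PP(T=n)$ gives
\[
A=\frac{n!\,e^n}{n^n}\,e^{-\Gamma_0}\,\PP(T=n).
\]
By~\eqref{eq:crit}, $T$ has mean $n$ and variance at most $n$. A sum of independent Bernoulli variables with integer mean has a mode at its mean~\cite{Dar}. This extends to $T$ by approximating the Poisson variable with binomials of the same mean. Chebyshev's inequality then gives $\PP(T=n)\gtrsim n^{-1/2}$. By Stirling's formula, $\mathcal J=\Gamma_0+O(\log n)$. By~\eqref{eq:low}, both $\log n=n\delta^3$ and $\sum p_i^2/n\le m/n$ are $O(\delta\Gamma_0)$.

\emph{Case $m<n\delta$.} The matrix $Z$ is an average of $n$ independent copies of $X=yy^\top-\Pi$, with $y\sim\NN(0,\Pi)$. We have $\EE X=0$, $\EE X^2=m\Pi+\Pi^2$ and $\EE\|X\|_F^4\lesssim m^4$. Thus
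\[
\EE\Tr Z^2=\frac{m^2+\sum p_i^2}n,\qquad|\EE\Tr Z^3|\lesssim\frac{m^3}{n^2},\qquad
\EE\Tr Z^4\le\frac{\EE\Tr X^4}{n^3}+\frac{3\Tr(\EE X^2)^2}{n^2}\lesssim\frac{m^3}{n^2}.
\]
Write $-\log(1+x)=-x+x^2/2-x^3/3+\mathcal R(x)$. Then $\mathcal R\ge0$, and $\mathcal R(x)\le x^4/2$ for $x\ge-1/2$. So the event $\{Z\succeq-I/2\}$ contributes $O(m^3/n^2)$ to $\EE\Tr\mathcal R(Z)$.

Since $Z\succeq-\Pi$, the complementary event is empty unless $m>1/2$. By~\cite{KL}, for $t\ge1$, we have $\|Z\|\lesssim\sqrt{(m+t)/n}+(m+t)/n$ with probability at least $1-e^{-t}$. So the complementary event has probability exponentially small in $n$. In~\eqref{eq:minor}, keep only $S=\{i:p_i>1/2\}$, for which $|S|\le2m\le n$ and $\pi(S)\ge4^{-m}$. This gives
\[
0\le\Tr\mathcal R(Z)\le|\Tr Z|+\|Z\|_F^3+m\log4-\log\det W_{SS}.
\]
The $L^2$ norm of the right side is at most polynomial in $n$. By Cauchy--Schwarz, this event also contributes $O(n^{-2})=O(m^3/n^2)$. With~\eqref{eq:small}, we get $\mathcal J=\Gamma+O(m^3/n^2)$, and $m^3/n^2\lesssim\delta\Gamma$ by~\eqref{eq:low}.
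\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

The next lemma restates, for the Bures metric, the Lipschitz property of the singular value calculus~\cite{ACP}.

\begin{lem}\label{lem:lip}
Let $\varphi:[0,\infty)\to\RR$ be Lipschitz. Then $\|\varphi(\sqrt A)-\varphi(\sqrt{A'})\|_F\le\sqrt2\operatorname{Lip}(\varphi)\BB(A,A')$. If $\varphi(0)=0$, the map $\Phi(A)=\varphi(\sqrt A)^2$ is $\operatorname{Lip}(\varphi)$-Lipschitz for $\BB$.
\end{lem}

\begin{proof}
A Lipschitz function on $\RR$ acts on symmetric matrices with the same Lipschitz constant in Frobenius norm, as one sees by expanding in the two eigenbases. Take factors with $\|X-X'\|_F=\BB(A,A')$, and apply this to $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ and its analogue for $X'$. The even extension of $\varphi$ produces the upper left block $\varphi(\sqrt A)$. The odd extension produces a matrix of the same shape, whose upper right block is a factor of $\Phi(A)$.
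\end{proof}

Write $\Err_0=\Eb+\Eg$, $\mathcal T=\sum_i\lambda_i\min(1,i/N)$ and $\check C=(N/n)\hC=C^{1/2}WC^{1/2}$. Note that $\EE\BB^2(\hC,\check C)\lesssim\Tr C/N^2$. Also $\BB(A+u,A'+u)\le\BB(A,A')$, since convolution contracts $W_2$. We work in an eigenbasis of $C$.

\paragraph{Orders of magnitude.}
We claim that
\begin{equation}\label{eq:apriori}
\EE\big[|\hmu-\mu|^2+\BB^2(C,\hC)\big]\lesssim\mathcal T\lesssim\Err_0,\qquad d\sigma^2\lesssim\Tr C+\Err_0 .
\end{equation}
By Bartlett's decomposition, $GG^\top=TT^\top$ with $T$ lower triangular. Row $i$ of $T$ has $\min(i-1,n)$ standard Gaussian entries off the diagonal. Its diagonal entry is $\chi_{n-i+1}$ if $i\le n$, and zero otherwise. Using $(\sqrt x-1)^2\le(x-1)^2$, row $i$ of $T/\sqrt n-I$ has expected squared norm $O(\min(1,i/n))$. Since $\BB(C,\check C)\le\|C^{1/2}(T/\sqrt n-I)\|_F$, the first inequality follows.

Suppose that $k$ indices satisfy $\lambda_i\ge\max(t,\sigma^2)$. Each has $p_i(t)\ge1/3$, so~\eqref{eq:low} gives $\Gamma(p(t))\gtrsim\sum_{i\le k}\min(1,i/N)$. Integrating in $t$ yields $\Eg\gtrsim\sum_{\lambda_i\ge\sigma^2}\lambda_i\min(1,i/N)$. By~\eqref{eq:adm}, each $\lambda_i<\sigma^2$ contributes at least a constant times $\sigma^2$ to $\Eb$. This proves the rest of~\eqref{eq:apriori}.

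\paragraph{Distance between means.}
The error in the mean is
\[
(\hmu-\mu)+g(C)\mu+\big[g(\hC)(\hmu-\mu)+(g(\hC)-g(C))\mu\big].
\]
The sum of the first two terms has second moment $\Tr C/N+|g(C)\mu|^2$. The function $x\mapsto g(x^2)$ is $O(\bar\rho/\sigma)$-Lipschitz. By Lemma~\ref{lem:lip} and~\eqref{eq:apriori}, the bracket has $L^2$ norm $O(\omega_0\sqrt{\mathcal T})$.

\paragraph{Distance between covariances.}
Define $\varphi(\sqrt{\lambda+\sigma^2})=\sqrt{f(\lambda)}$, and extend $\varphi$ linearly to $[0,\sigma]$ with $\varphi(0)=0$. By~\eqref{eq:adm}, $\varphi'=1+O(\rho)$ almost everywhere. Let $C'=\Phi^{-1}(C)$, which is diagonal with entries $\lambda_i'=(1+O(\rho))\lambda_i$. Lemma~\ref{lem:lip}, applied to $\varphi$ and $\varphi^{-1}$, gives
\begin{equation}\label{eq:conj}
\BB(C,f(A))=(1+O(\rho))\,\BB(C',A+\sigma^2)\qquad\text{for all }A\succeq0 .
\end{equation}
Now use $\BB^2(A,A')=\Tr A+\Tr A'-2\Tr(A^{1/2}A'A^{1/2})^{1/2}$, the identity $\sqrt x=\frac1\pi\int_0^\infty\log(1+x/t^2)\,dt$, and $\EE\check C=C$. They give
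\[
\EE\BB^2(C',\check C+\sigma^2)=\BB^2(C',C+\sigma^2)+\frac2\pi\int_0^\infty\mathcal J(p'(t))\,dt,\qquad
p_i'(t)=\frac{\lambda_i\lambda_i'}{t^2+\lambda_i'(\lambda_i+\sigma^2)} .
\]
The odds of $p_i'(t)$ are $\lambda_i\lambda_i'/(t^2+\sigma^2\lambda_i')$, which is $1+O(\rho)$ times the odds of $p_i(t)$. By Lemma~\ref{lem:logdet} and~\eqref{eq:stab}, $\mathcal J(p'(t))=(1+O(\omega_0))\Gamma(p(t))$ uniformly in $t$. Replacing $\check C$ by $\hC$ changes the distance by $O(\sqrt{\Err_0/N})$ in $L^2$. Apply~\eqref{eq:conj} to $A=\hC$ and $A=C$, and add the mean term. This proves the formula for $\EE W_2^2(\pd,\bar q)$.

Since $\bar\rho|\mu|\le\sigma$, the $L^2$ norm of $W_2^2(\pd,\bar q)$ is $O(\Tr C+d\sigma^2)=O(N\Err_0)$. By~\eqref{eq:good}, conditioning on $\GG$ changes its mean by $O(\Err_0/N)$.

Finally, Lemma~\ref{lem:lip} gives $\BB(C,f(\hC))\le\BB(C,f(C))+O(\BB(C,\hC))$. Hence $\Err_0\asymp\EE W_2^2(\pd,\bar q)\lesssim\Eb+\mathcal T$. Together with~\eqref{eq:apriori}, this proves~\eqref{eq:order}.\qed

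\section{Adding the optimization error}\label{app:pyth}

\subsection{Proof of Proposition~\ref{prop:pyth}}

Work in an eigenbasis of $M$. Put $D=M^{1/2}$, $x_j=\|D^{-1}E_jD^{-1}\|$ and $\Sigma=M+E_1+E_2$. Let $S=\int_0^\infty e^{-tM}E_1e^{-tM}dt$, so that $SM+MS=E_1$. Then $\EE S=0$ and $\|SD\|_F=|E_1|_M$. Since $-x_1M\preceq E_1\preceq x_1M$, we have $\|S\|\le x_1/2$. Set $\Sigma'=(I+S)M(I+S)$.

\paragraph{Replacing $\Sigma$ by $\Sigma'$.}
We show that $\BB(\Sigma,\Sigma')\lesssim(x_1^2+x_2)\sqrt{\Tr M}$. If $x_1+x_2>1/2$, this follows from $\BB(\Sigma,\Sigma')\le\sqrt{\Tr\Sigma}+\sqrt{\Tr\Sigma'}$. Otherwise $\Sigma\succeq M/2$. Expanding in the two eigenbases and using $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$, we get
\[
\BB(\Sigma,\Sigma')\le\|\sqrt\Sigma-\sqrt{\Sigma'}\|_F\le\|\Sigma^{-1/2}(\Sigma-\Sigma')\|_F\le\sqrt2\,\|D^{-1}(E_2-SMS)\|_F .
\]
Here $\|D^{-1}E_j\|_F\le x_j\sqrt{\Tr M}$. The entries of $D^{-1}SM$ are bounded in absolute value by those of $D^{-1}E_1$. So $\|D^{-1}SMS\|_F\le x_1^2\sqrt{\Tr M}$, and the claim follows. The replacement costs $O(\varepsilon^2\sqrt{\Tr M})$ in $L^2$.

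\paragraph{Distance from $C$ to $\Sigma'$.}
Let $I+T=D^{-1}(DCD)^{1/2}D^{-1}\succeq0$. Then $C=(I+T)M(I+T)$ and $\BB(C,M)=\|TD\|_F$. With $y=\|TD\|_F+\|SD\|_F$, we claim that
\begin{equation}\label{eq:flat}
0\le\|(S-T)D\|_F^2-\BB^2(C,\Sigma')\le8\|S\|\,y^2 .
\end{equation}
We have $\BB(C,\Sigma')=\min_O\|(I+S)D-(I+T)DO\|_F$, and $O=I$ gives the left inequality. Write a minimizer as $O=I+U$, so that $U+U^\top=-UU^\top=-U^\top U$. Then
\[
\|UD\|_F=\|DU\|_F\le\|TDO\|_F+\BB(C,\Sigma')+\|SD\|_F\le2y .
\]
Expanding the squares and using $I+T\succeq0$,
\begin{align*}
\BB^2(C,\Sigma')-\|(S-T)D\|_F^2&=-2\Tr\big(D(I+S+T+ST)DU\big)\\
&=\Tr\big((DU)^\top(I+T+S)DU\big)-2\Tr(UD\,S\,TD)\\
&\ge-\|S\|(2y)^2-2(2y)\|S\|\,y .
\end{align*}
This proves~\eqref{eq:flat}.

Since $\EE S=0$, we have $\mathcal V:=\EE\|(S-T)D\|_F^2=\BB^2(C,M)+\EE|E_1|_M^2$. Moreover,
\[
\EE\|S\|y^2\lesssim\varepsilon\|TD\|_F^2+\sqrt{\Tr M}\;\EE\big[\|S\|^2\|SD\|_F\big]
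\lesssim\varepsilon\mathcal V+\varepsilon^2\sqrt{\mathcal V\Tr M}.
\]
Take expectations in~\eqref{eq:flat} and divide by $\sqrt{\mathcal V}$ (the case $\mathcal V=0$ is trivial).\qed

\subsection{A criterion for the end-to-end formula}

We view $\Eo$ as a function of $(\mu,\lambda)$, and write $M=f(\hC)$ and $\bar m=\hmu+g(\hC)\hmu$.

\begin{lem}\label{lem:crit}
Assume~\eqref{eq:adm}, and let $\omega\ge\omega_0+\varepsilon$ be small. Suppose that on $\GG$ we have $q=\NN(\bar m+m_1+m_2,\ M+E_1+E_2)$, where:
\begin{enumerate}
\item[(a)] given the dataset, $E_1,E_2$ satisfy the hypotheses of Proposition~\ref{prop:pyth}, $\EE m_1=0$, and $\|m_2\|_{L^2}\lesssim\varepsilon^2\|M\|^{1/2}$;
\item[(b)] $\EE\big[|m_1|^2+|E_1|_M^2\mid\hmu,\hC,\GG\big]=(1+O(\omega))\,\Eo(\hmu,\hat\lambda)$;
\item[(c)] $\sqrt{\Eo(\mu',\lambda')}$ is an $O(\varepsilon)$-Lipschitz function of $(\mu',\sqrt{\lambda'})\in\RR^{2d}$ on the set where $|\mu'-\mu|^2\le2\Lambda$ and $0\le\lambda_i'\le5\Lambda$.
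\end{enumerate}
Then $\EE[W_2^2(\pd,q)\mid\GG]^{1/2}=(1+O(\omega))(\Err_0+\Eo)^{1/2}+O(\varepsilon^2\sqrt{\Tr C})$.
\end{lem}

\begin{proof}
Given the dataset, (a) and Proposition~\ref{prop:pyth} yield
\[
\big(\EE W_2^2(\pd,q)\big)^{1/2}=(1+O(\varepsilon))\big(W_2^2(\pd,\bar q)+\EE|m_1|^2+\EE|E_1|_M^2\big)^{1/2}+O\big(\varepsilon^2\sqrt{\Tr M}\big).
\]
Take the $L^2$ norm over the dataset, conditionally on $\GG$. Theorem~\ref{thm:gen} evaluates the term $W_2^2(\pd,\bar q)$, and (b) evaluates the next two. Mirsky's inequality for singular values gives $\sum_i(\hat\lambda_i^{1/2}-\lambda_i^{1/2})^2\le\BB^2(C,\hC)$. By (c) and~\eqref{eq:apriori}, replacing $\Eo(\hmu,\hat\lambda)^{1/2}$ by $\Eo(\mu,\lambda)^{1/2}$ therefore costs $O(\varepsilon\sqrt{\Err_0})$ in $L^2$. Finally, $\EE\Tr M\lesssim\Tr C+\Err_0$ by~\eqref{eq:apriori}.
\end{proof}

\section{Langevin sampling error: proof of Theorem~\ref{thm:lang}}\label{app:lang}

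Condition~\eqref{eq:adm} is immediate. Fix a dataset in $\GG$, and let $x=(\Lambda+\sigma^2)\|\Delta\|$. By~\eqref{eq:op} and $\|R\|\le\sigma^{-2}$, we have $\|\Delta\|_{L^8}^2\lesssim\eta/(V\sigma^2)$. So $\|x\|_{L^8}\lesssim\varepsilon$, and $\mathcal S^c$ has conditional probability $O(\varepsilon^8)$.

Let $A$ consist of the first $d$ columns of $\Delta$. Put $D=I-\gamma(\hC+\sigma^2)^{-1}$ and
\[
\mathcal L[X]=(X-DXD)/\gamma,\qquad\mathcal P[X]=AXD+DXA^\top+\gamma AXA^\top .
\]
The chain has linear part $D+\gamma A$, and its stationary covariance solves $(\mathcal L-\mathcal P)[\Sigma]=2I$. The map $\mathcal L^{-1}[X]=\gamma\sum_jD^jXD^j$ preserves the positive semidefinite order, and $\mathcal L^{-1}[2I]=M$. Thus $\|M^{-1/2}\mathcal L^{-1}[X]M^{-1/2}\|\le\|X\|/2$ for symmetric $X$.

On $\mathcal S$ we have $\|A\|\|M\|\le10x\le1/10$ and $\|\mathcal P[X]\|\le3\|A\|\|X\|$. Hence $(\mathcal L-\mathcal P)[M]\succ0$, so $D+\gamma A$ has spectral radius less than one, and $q$ exists and is Gaussian. In the norm $\|M^{-1/2}\cdot M^{-1/2}\|$, the operator $\mathcal L^{-1}\mathcal P$ has norm at most $15x$. The Neumann series and $\gamma\le\sigma^2$ give $\Sigma=M+E_1+E_2$, with
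\[
E_1=\mathcal L^{-1}[AMD+DMA^\top],\qquad\|M^{-1/2}E_jM^{-1/2}\|\lesssim x^j .
\]
The stationary mean is $\hmu+(I-(\hC+\sigma^2)A)^{-1}m_1$, where $m_1=(\hC+\sigma^2)\Delta(\hmu,1)$. So $|m_2|\lesssim x|m_1|\lesssim x\|M\|\|\Delta\|\sqrt V$.

On $\mathcal S^c$, define $q=\bar q$, that is, $E_2=-E_1$ and $m_2=-m_1$. The same bounds hold there because $x\gtrsim1$. This proves (a).

Writing $\ell_i=\hat\lambda_i+\sigma^2$, we have in the basis $(e_i)$
\[
(E_1)_{ij}=\frac{\ell_i\ell_j}{\ell_i+\ell_j}\Big((1+O(\rho))\ell_jA_{ij}+(1+O(\rho))\ell_iA_{ji}\Big),
\]
with coefficients that depend only on $\hC$. So (b) follows from~\eqref{eq:cov}, as $\sqrt\eta\le\varepsilon$.

For (c), $\sqrt{\Eo}$ is the Euclidean norm of an array whose entries are constant multiples of
\[
\frac{\sqrt\tau}\sigma\sqrt{\lambda_i\lambda_i^\sigma(1+|\mu|^2)}\qquad\text{and}\qquad
\frac{\sqrt\tau}\sigma\sqrt{\lambda_i\lambda_i^\sigma}\,\frac{(\lambda_j^\sigma)^2}{(\lambda_i^\sigma+\lambda_j^\sigma)^{3/2}} .
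\]
Their derivatives in the variables $\sqrt{\lambda_i}$, $\sqrt{\lambda_j}$ and $\mu$ are $O(\sqrt{\tau(\Lambda+\sigma^2)V}/\sigma)=O(\varepsilon/\sqrt d)$. Each entry involves at most two variables, and each variable enters $O(d)$ entries. This proves (c).

Apply Lemma~\ref{lem:crit}. Removing the contribution of $\mathcal S^c$ changes the expectation by $O(\varepsilon^8\Err_0)$.\qed

\section{Diffusion model error}\label{app:diff}

\subsection{Proof of Theorem~\ref{thm:diff}}

\paragraph{The scalar recursion.}
Write $\ell_k=\lambda+u_k$. By~\eqref{eq:rho}, $b_k$ and $h_k$ are $O(\sqrt\rho\,u_k)$, so $D_k\ge1/2$ and $\ell_{k+1}\asymp\ell_k$. The one-step defect is
\[
\delta_k:=D_k^2\ell_k+c_k-\ell_{k+1}=(a_k^2-1)\ell_k-2(a_k-1)b_k+b_k^2/\ell_k+(c_k+h_k-2b_k).
\]
It satisfies $|\delta_k|\lesssim\rho_k\ell_k$ and $|\delta_k'|\lesssim\rho_k$. Hence $D_k^2\le(\ell_{k+1}/\ell_k)\exp(-c_k/\ell_{k+1}+O(\rho_k))$, and
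\begin{equation}\label{eq:prod}
\prod_{j=l}^{k-1}D_j^2\lesssim\frac{\ell_k}{\ell_l},\qquad
F_k^2\lesssim\frac{\ell_K}{\ell_k}e^{-x},\quad\text{where }x=\sum_{j\ge k}\frac{c_j}{\ell_{j+1}} .
\end{equation}
Since $2b_j\le h_j+c_j+\rho_ju_j$ and $\sum_jh_j/\ell_j^2\le1/\ell_K$, we have $F_k'/F_k=\sum_{j\ge k}b_j/(\ell_j^2D_j)\lesssim(1+x)/\ell_K$. Therefore
\begin{equation}\label{eq:F}
F_k\lesssim\sqrt{\ell_K/\ell_k},\qquad|F_k'|\lesssim1/\sqrt{\ell_K\ell_k}.
\end{equation}
Unrolling the recursions gives $f=\ell_K+\sum_k\delta_kF_{k+1}^2$ and $g=\sum_k(a_k-1)F_{k+1}$. So~\eqref{eq:F} implies~\eqref{eq:adm}. In the same way, $f_k=\ell_k(1+O(\rho))$ and $g_k=O(\rho)$ for all $k$.

\paragraph{Propagation of the SGD noise.}
For now, start~\eqref{eq:scheme} from $\NN(\hmu,\hC+u_0)$. We check the conditions of Lemma~\ref{lem:crit} with $\varepsilon=\sqrt{\rho\eta}$. Fix a dataset in $\GG$. The $\Delta_k$ are then independent and centered.

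Collect the initial noise and all sampling noises in one standard Gaussian vector $\mathbf w$. Write $(y_k,\nu_k)=Z_k(\mathbf w,1)$ for a matrix $Z_k$ that depends on $\Delta_0,\dots,\Delta_{k-1}$. Let $\bar Z_k$ be its value when these vanish. The first $d$ rows of $\bar Z_k$ are $[X_k,\bar m_k]$, where
\[
X_kX_k^\top=M_k:=f_k(\hC),\qquad X_kX_K^\top=(f_kF_k)(\hC),\qquad\bar m_k=\hmu+g_k(\hC)\hmu .
\]
In particular $\|\bar Z_k\|^2\lesssim V_k$. The last row of $Z_k-\bar Z_k$ is zero, and its first $d$ rows are
\[
U_k=\sum_{l<k}b_l\,(D_{k-1}\cdots D_{l+1})(\hC)\,\Delta_lZ_l .
\]
This is a martingale sum, and $\Delta_l$ is independent of $Z_l$. Let $R^{(l)}$ be the matrix $R$ at level $l$. By~\eqref{eq:prod}, $\|M_k^{-1/2}(D_{k-1}\cdots D_{l+1})(\hC)(R^{(l)})^{1/2}\|\lesssim1/u_l$. Hence~\eqref{eq:BR2} and~\eqref{eq:op} give
\[
\|M_k^{-1/2}U_k\|_{L^L}^2\lesssim L^6d\sum_{l<k}\frac{b_l^2}{u_l^2}\,\tau_l\|Z_l\|_{L^L}^2
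\lesssim\varepsilon^2\Big(1+\max_{l<k}\|M_l^{-1/2}U_l\|_{L^L}^2\Big).
\]
By induction, $\|M_k^{-1/2}U_k\|_{L^L}\lesssim\varepsilon$.

Split $Z_l=\bar Z_l+(Z_l-\bar Z_l)$ in the sum for $U_K$, and write accordingly $U_K=[Y_1,m_1]+[Y_2,m_2]$. The same estimate gives $\|M^{-1/2}[Y_j,m_j]\|_{L^L}\lesssim\varepsilon^j$. The output covariance is $M+E_1+E_2$, where
\[
E_1=Y_1X_K^\top+X_KY_1^\top,\qquad E_2=Y_2X_K^\top+X_KY_2^\top+(Y_1+Y_2)(Y_1+Y_2)^\top .
\]
Since $\|M^{-1/2}X_K\|=1$ and $L\ge8$, condition (a) holds.

In the basis $(e_i)$,
\[
(m_1)_i=\sum_kb_kF_{k+1}(\hat\lambda_i)\langle e_i,\Delta_k(\bar m_k,\nu_k)\rangle,\qquad
(Y_1X_K^\top)_{ij}=\sum_kb_kF_{k+1}(\hat\lambda_i)(\Delta_k)_{ij}(f_kF_k)(\hat\lambda_j).
\]
Terms with different $k$ are orthogonal. Apply~\eqref{eq:cov} to each level, and use $f_kF_k=(1+O(\rho))Q_k$, $|\bar m_k|=(1+O(\rho))|\hmu|$ and $M_{ii}=(1+O(\rho))(\hat\lambda_i+\sigma^2)$. This gives (b).

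For (c), let $\partial$ denote the derivative in $\sqrt\lambda$. By~\eqref{eq:F},
\[
P_k\lesssim\frac{b_k}{u_k}\sqrt{\tau_k\ell_K},\qquad|\partial P_k|\lesssim\frac{b_k}{u_k}\sqrt{\tau_k},\qquad
Q_k\lesssim\sqrt{\ell_k\ell_K},\qquad|\partial Q_k|\lesssim\sqrt{\ell_k}.
\]
So the entries $P_k(\lambda_i)(\nu_k^2+|\mu|^2)^{1/2}$ and $P_k(\lambda_i)Q_k(\lambda_j)(\lambda_i+\lambda_j+2\sigma^2)^{-1/2}$ have derivatives $O(b_k\sqrt{\tau_kV_k}/u_k)$ in each variable. Counting entries as in Appendix~\ref{app:lang}, the squared Lipschitz constant is $O(d\sum_kb_k^2\tau_kV_k/u_k^2)=O(\varepsilon^2)$. Lemma~\ref{lem:crit} now proves the theorem for the modified initialization.

\paragraph{Initialization.}
Given the scores, $y_K$ equals $Jy_0$ plus a vector independent of $y_0$, for a matrix $J$. Under the modified initialization, $u_0JJ^\top\preceq M+E_1+E_2$. Hence $\EE\|J\|^2\lesssim(\Lambda+\sigma^2)/u_0$ for each dataset in $\GG$. Couple the two initial laws optimally and use the same sampling noises. The $W_2$ distance between the two outputs is then at most $\|J\|(|\hmu-\mu|^2+\BB^2(C,\hC))^{1/2}$. By~\eqref{eq:apriori}, this is $O(\omega\sqrt{\Err_0})$ in $L^2$.\qed

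\subsection{Proof of Corollary~\ref{cor:geo}}

Here $\bar\rho=0$, $\rho=K\gamma^2\le\gamma\log(u_0/\sigma^2)$, $g=0$ and $D_k=\ell_{k+1}/\ell_k$. Thus $F_k=\ell_K/\ell_k$, $Q_k=\lambda+\sigma^2$ and $\delta_k=\gamma u_kh_k/\ell_k$. On each grid interval, $u$ and $\lambda+u$ vary by a factor $1+O(\gamma)$, so we may compare sums with integrals. Extending the integrals beyond $u_0$ costs a relative error $O(\ell_K/u_0)$. For $\lambda\le\Lambda$ we obtain, with $\approx$ denoting equality up to a factor $1+O(\omega')$,
\begin{align*}
f-\ell_K&=\gamma\ell_K^2\sum_k\frac{u_kh_k}{\ell_k\ell_{k+1}^2}
\approx\gamma\ell_K^2\int_{\sigma^2}^\infty\frac{u\,du}{(\lambda+u)^3}=\gamma\Big(\frac\lambda2+\sigma^2\Big),\\
\sum_kP_k^2&=\frac{\gamma\tau\lambda}2\,\ell_K^2\sum_k\frac{h_k}{\ell_k\ell_{k+1}^2}
\approx\frac{\gamma\tau\lambda}2\,\ell_K^2\int_{\sigma^2}^\infty\frac{du}{(\lambda+u)^3}=\frac{\gamma\tau\lambda}4 .
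\end{align*}
The second line gives the stated form of $\Eo$. The first gives $f-\lambda\approx\sigma^2+\gamma\lambda/2$. Since $\sqrt f-\sqrt\lambda=(f-\lambda)/(\sqrt f+\sqrt\lambda)$, this gives the stated form of $\Eb$, and also $\Eb\gtrsim\gamma^2\Tr C$. The additive remainder of Theorem~\ref{thm:diff} is therefore $O(\eta\log(u_0/\sigma^2)\sqrt{\Eb})$, which is absorbed in the relative error.\qed

\end{document}
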